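# The Gap between A Priori and A Posteriori Distances on Probabilistic Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

In an *a priori* $\epsilon$-(bi)simulation between finite Probabilistic Automata (PA), the matching transition may depend on the set of states being measured. We determine how much error this can hide. Every a priori $\epsilon$-(bi)simulation is a (bi)simulation with combined transitions and error $\epsilon+(1-\epsilon)/e$, and this bound is optimal.

More generally, let one combined transition answer for $k$ sets at a time. Then $1/e$ is replaced by $1/M(k)$, where $M(k)$ is the expected number of independent uniform variables on $[0,1]$ needed for their sum to exceed $k$. This is optimal for simulation at every $\epsilon$, and for bisimulation at every $\epsilon>0$. For bisimulation at $\epsilon=0$ the worst gap is instead $(1+o(1))2^{-k-1}$.

For each fixed $k$, linear programming therefore approximates the corresponding distance within additive error $1/(2M(k))$. We prove that any smaller constant error is NP-hard to achieve, the set of actions being part of the input. We also show that the gap is exactly the amount by which parallel composition can expand these distances.

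## 1 Introduction

The probabilities in a model are seldom known exactly, so processes are often compared up to some error. Tracol, Desharnais and Zhioua [14] extended the $\epsilon$-(bi)simulations of [3] to Probabilistic Automata, where non determinism makes the order of quantifiers matter. In an ordinary, or *a posteriori*, $\epsilon$-simulation, a transition is answered by one transition that is good for all sets of states. In an *a priori* $\epsilon$-simulation, the set is announced first.

Each notion has an advantage. The a priori relations are the ones characterised by the elementary logic of Larsen and Skou [9], but they are intractable. The a posteriori relations are decidable in polynomial time, but need a richer logic. An example in [14] shows that the two differ even if the answer may be a convex combination of transitions.

We ask by how much they can differ. Can two states that the elementary logic does not separate be as far apart as one likes? If not, the tractable distance approximates the intractable one, and we may ask whether a better approximation exists.

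We answer these questions for a whole hierarchy. At *width* $k$, a family of $k$ sets is announced and a combined transition must answer for all of them. This gives pseudo-metrics $d_1\le d_2\le\dots\le d_\infty$. Here $d_1$ is the a priori distance, and $d_\infty$ relaxes the probabilistic bisimulation of Segala and Lynch [11]. On every finite PA we prove
$$d_k\;\le\;d_\infty\;\le\;d_k+\gamma_k(1-d_k),$$
where $\gamma_k=1/M(k)$ depends neither on the number of states nor on the depth of the system. The first values are
$$\gamma_1=\frac1e,\qquad \gamma_2=\frac1{e^2-e},\qquad \gamma_3=\frac1{e^3-2e^2+e/2}.$$
These constants come from an inspection game solved by Diamond [5].

The upper bound is optimal at every positive value of $d_k$, and also at zero when $k=1$. For $k\ge2$ there is a discontinuity. If $d_k=0$ then $d_\infty$ is exponentially small in $k$, whereas an arbitrarily small positive $d_k$ allows $d_\infty$ to be about $1/(2k)$.

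We then show that $\gamma_k$ is also the threshold of tractability. For instance, pairs with $d_1=0$ can be separated in polynomial time from pairs with $d_1>1/e$. For every fixed $\eta>0$, it is NP-hard to separate them from pairs with $d_1\ge 1/e-\eta$. To our knowledge, only the hardness of the exact problem had been stated before [14], and no approximation guarantee was known.

Finally, we show that $d_\infty$ is the least distance above $d_k$ that parallel composition does not expand.

## 2 Probabilistic Automata and $\epsilon$-relations of Width $k$

We write $\mathrm{Sub}(S)$ for the set of sub-distributions on a finite set $S$, and $\delta_x$ for a Dirac distribution. We put $\mu(f)=\sum_x\mu(x)f(x)$. For a relation $R$ and a set $E$, let $R(E)=\{y\mid \exists x\in E,\ xRy\}$.

**Definition 1 (PA [11, 14]).** A *probabilistic automaton* is a triple $\mathcal S=(S,Act,\mathcal D)$ with $\mathcal D\subseteq S\times Act\times\mathrm{Sub}(S)$. We write $s\xrightarrow{a}\mu$ for $(s,a,\mu)\in\mathcal D$. A *combined transition* $s\overset{a}{\Rightarrow}\mu$ is a convex combination of $a$-transitions of $s$.

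Throughout the paper $S$, $Act$ and $\mathcal D$ are finite. In algorithmic statements all three are part of the input, and probabilities are rational.

**Definition 2 (Width $k$ $\epsilon$-bi/simulation).** Let $k\in\{1,2,\dots,\infty\}$, $\epsilon\in[0,1)$ and $R\subseteq S\times S$. The pair $(s,t)$ is *$(k,\epsilon)$-matched by $R$* if, for every $s\xrightarrow{a}\mu$ and every finite family $(E_i)$ of at most $k$ subsets of $S$, there is $t\overset{a}{\Rightarrow}\nu$ such that
$$\mu(E_i)\le\nu(R(E_i))+\epsilon\quad\text{for all } i.$$
The relation $R$ is a *width $k$ $\epsilon$-simulation* if it matches all its own pairs. If it is also symmetric, it is a *width $k$ $\epsilon$-bisimulation*. The largest such relations are written $\prec^k_\epsilon$ and $\sim^k_\epsilon$. With the convention $\inf\emptyset=1$, we define
$$h_k(s,t)=\inf\{\epsilon\mid s\prec^k_\epsilon t\},\qquad d_k(s,t)=\inf\{\epsilon\mid s\sim^k_\epsilon t\}.$$

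Matching is monotone in $R$. Hence the largest relations exist, and $s\sim^k_\epsilon t$ holds as soon as $\sim^k_\epsilon$ matches both $(s,t)$ and $(t,s)$. By finiteness and compactness, an infimum smaller than $1$ is attained.

Combining transitions does not help to satisfy a single linear inequality, so width $1$ gives exactly the a priori relations of [14]. Width $\infty$ gives the $\epsilon$-relations of [14] with combined answers, whose study is proposed in the conclusion of that paper.

**Example 1.** Let $x$ enable only $b$, and let $x'$ enable $b$ and $c$, all these actions leading surely to a state without transitions. Let
$$s\xrightarrow{a}\tfrac12\delta_x+\tfrac12\delta_{x'},\qquad t\xrightarrow{a}\delta_x,\qquad t\xrightarrow{a}\tfrac12\delta_{x'}.$$
The second transition of $t$ answers for $\{x'\}$, and the first answers for $\{x\}$ and $\{x,x'\}$. So $h_1(s,t)=0$. A combination with weight $\lambda$ on the first transition has error $\lambda/2$ on $\{x'\}$ and error $(1-\lambda)/2$ on $\{x,x'\}$. So $h_2(s,t)=h_\infty(s,t)=1/4$.

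**Proposition 1.** *We have $h_k\le d_k$, and both are non-decreasing in $k$. Each $d_k$ is a pseudo-metric. In particular $\sim^k_0$ is an equivalence.*

**Proof.** Only the triangle inequality needs an argument. For a fixed family of sets, answers can be averaged. So the condition of Def. 2 extends to combined transitions $s\overset a\Rightarrow\mu$.

Let $R$ and $R'$ be width $k$ simulations with errors $\epsilon$ and $\epsilon'$, where $\epsilon+\epsilon'<1$. Apply the first to $(E_i)$ and the second to $(R(E_i))$. This shows that their composite is a width $k$ simulation with error $\epsilon+\epsilon'$. If $R$ and $R'$ are symmetric, the union of their composites in the two orders is symmetric. $\square$

### 2.1 Lifting problems and valuations

Most of our arguments concern a single step of Def. 2.

**Definition 3 (Lifting problem).** A *lifting problem* $\Gamma=(X,Y,R,\mu,N)$ consists of finite sets $X,Y$, a relation $R\subseteq X\times Y$, a sub-distribution $\mu$ on $X$, and a finite non-empty set $N\subseteq\mathrm{Sub}(Y)$. Its *value at width $k$* is
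$$v_k(\Gamma)=\max_{E_1,\dots,E_k\subseteq X}\ \min_{\nu\in\operatorname{conv}N}\ \max_i\ \big(\mu(E_i)-\nu(R(E_i))\big)\in[0,1].$$
For $k=\infty$, the family consists of all subsets of $X$.

Thus $R$ $(k,\epsilon)$-matches $(s,t)$ iff, for each $s\xrightarrow a\mu$, the set $N=\{\nu\mid t\xrightarrow a\nu\}$ is non-empty and $v_k(S,S,R,\mu,N)\le\epsilon$.

For $f:X\to[0,1]$, let $Rf(y)=\max\{f(x)\mid xRy\}$, with $\max\emptyset=0$. For $\theta>0$ we have $R(\{f\ge\theta\})=\{Rf\ge\theta\}$.

**Lemma 1.** $\displaystyle v_\infty(\Gamma)=\max_{f:X\to[0,1]}\Big(\mu(f)-\max_{\nu\in N}\nu(Rf)\Big)$.

**Proof.** By the minimax theorem,
$$v_\infty(\Gamma)=\max_w\min_{\nu\in N}\sum_E w_E\big(\mu(E)-\nu(R(E))\big),$$
where $w$ ranges over the probability distributions on subsets of $X$. Given $w$, the function $f=\sum_Ew_E\mathbf 1_E$ satisfies $Rf\le\sum_Ew_E\mathbf 1_{R(E)}$. This proves $\le$.

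Given $f$, let $w$ be the law of $\{f\ge\theta\}$ for $\theta$ uniform in $(0,1]$. Then $f=\sum_Ew_E\mathbf 1_E$ and $Rf=\sum_Ew_E\mathbf 1_{R(E)}$. This proves $\ge$. $\square$

## 3 Logic for the Relations of Width $k$

Width corresponds to the number of arguments of the modal operator of the logic $\mathcal L^N$ of [14], provided that this operator is interpreted over combined transitions.

**Definition 4 (The logics $\mathcal L_k$ and $\mathcal L_k^\neg$).** The formulas of $\mathcal L^\neg_k$ are
$$\phi::=\top\mid\neg\phi\mid\phi\wedge\phi\mid\phi\vee\phi\mid\langle a\rangle\{(\phi_i,p_i)\}_{i\in I},$$
where $I$ is finite, $|I|\le k$ and $p_i\in\mathbb R$. The negation-free fragment is $\mathcal L_k$. For $\alpha\in\mathbb R$ we write $[\![\phi]\!]_\alpha=\{s\mid s\models_\alpha\phi\}$. The clauses for $\top,\wedge,\vee$ are standard, and:

- $s\models_\alpha\neg\phi$ iff $s\not\models_{-\alpha}\phi$;
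- $s\models_\alpha\langle a\rangle\{(\phi_i,p_i)\}_{i\in I}$ iff some $s\overset a\Rightarrow\mu$ has $\mu([\![\phi_i]\!]_\alpha)\ge p_i-\alpha$ for all $i$.

For $k=1$ this is the elementary logic. The following characterisation adapts the arguments of [3, 14].

**Proposition 2.** *We have $s\prec^k_\epsilon t$ iff $s\models_0\phi$ implies $t\models_\epsilon\phi$ for all $\phi\in\mathcal L_k$. The same holds for $\sim^k_\epsilon$ and $\mathcal L^\neg_k$.*

**Proof.** [$\Rightarrow$] For a width $k$ $\epsilon$-simulation $R$, structural induction gives $R([\![\phi]\!]_\alpha)\subseteq[\![\phi]\!]_{\alpha+\epsilon}$ for all $\alpha$. The modal case applies Def. 2, extended to combined transitions, to the sets $[\![\phi_i]\!]_\alpha$. The case of negation uses the symmetry of $R$ and the induction hypothesis at $-\alpha-\epsilon$.

[$\Leftarrow$] Let $Q$ be the relation defined by the implication. For $(u,v)\notin Q$, choose $\phi_{u,v}$ with $u\models_0\phi_{u,v}$ and $v\not\models_\epsilon\phi_{u,v}$. For non-empty $E$, let $\phi_E=\bigvee_{u\in E}\bigwedge_{v\notin Q(\{u\})}\phi_{u,v}$. Then $E\subseteq[\![\phi_E]\!]_0$ and $[\![\phi_E]\!]_\epsilon\subseteq Q(E)$.

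Let $sQt$ and $s\xrightarrow a\mu$, and let $(E_i)$ be a family of at most $k$ sets. Empty sets impose no constraint and can be dropped. The state $s$ satisfies $\langle a\rangle\{(\phi_{E_i},\mu(E_i))\}_i$, so $t$ satisfies it up to $\epsilon$. This provides the required answer.

It remains to see that $Q$ is symmetric when negation is present. By shifting thresholds, we obtain from $\phi$ a formula $\phi'$ with $[\![\phi']\!]_\alpha=[\![\phi]\!]_{\alpha+\epsilon}$ for all $\alpha$. If $sQt$ and $s\not\models_\epsilon\phi$, then $s\models_0\neg\phi'$. Hence $t\models_\epsilon\neg\phi'$, which means $t\not\models_0\phi$. $\square$

## 4 The Pseudo-Metrics $d_k$

### 4.1 Computing $d_\infty$

Let $\Delta_R(s,t)$ be the least $\epsilon$ such that $R$ $(\infty,\epsilon)$-matches both $(s,t)$ and $(t,s)$, or $1$ if there is none.

By the weight function characterisation of liftings [14, Prop. 2], $\mu(X)-v_\infty(\Gamma)$ is the maximum of $\sum_{xRy}w(x,y)$ subject to
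$$w\ge0,\qquad \sum_y w(x,y)\le\mu(x),\qquad\sum_xw(x,y)\le\nu(y),\qquad\nu\in\operatorname{conv}N.$$
This is a linear program, so $\Delta_R$ is computable in polynomial time.

> **Algorithm $\mathcal A$.**
> **Input:** a PA. **Output:** $D:S\times S\to[0,1]$.
> **Method:** Let $R=S\times S$ and $c=1$. While $R\neq\emptyset$:
> 1. choose $(s,t)\in R$ maximising $\Delta_R(s,t)$;
> 2. let $c=\min(c,\Delta_R(s,t))$ and $D(s,t)=D(t,s)=c$;
> 3. remove $(s,t)$ and $(t,s)$ from $R$.

**Proposition 3.** *Algorithm $\mathcal A$ computes $d_\infty$ in polynomial time. Its one-sided version computes $h_\infty$.*

**Proof.** There are at most $|S|^2$ rounds. In each round, $R$ is a width $\infty$ bisimulation with error $\max_R\Delta_R$, unless this number is $1$. A pair belongs to every relation up to its removal, so $d_\infty\le D$.

Conversely, let $Q$ be a non-empty width $\infty$ $\epsilon$-bisimulation. Consider the first round that removes a pair $(s,t)$ of $Q$. In this round $Q\subseteq R$, so $\Delta_R(s,t)\le\Delta_Q(s,t)\le\epsilon$. From then on $c\le\epsilon$, so $D\le\epsilon$ on $Q$.

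For $h_\infty$, match, assign and remove only the ordered pair $(s,t)$. $\square$

### 4.2 Rounding with $k$ thresholds

Let $U_1,U_2,\dots$ be independent and uniform on $[0,1]$. Their *renewal function* is
$$M(x)=\sum_{n\ge0}\Pr(U_1+\dots+U_n\le x).$$
It vanishes for $x<0$. For $x\ge0$ it is the expected number of terms needed to exceed $x$, and conditioning on $U_1$ gives
$$M(x)=1+\int_{x-1}^xM(y)\,dy.\tag{1}$$
Hence $M$ is the distribution function of a measure $\omega$ on $[0,\infty)$ made of a unit atom at $0$ and the density $\rho(y)=M(y)-M(y-1)$. For $y\ge0$ the interval $(y-1,y]$ almost surely contains a partial sum, so $\rho\ge1$. Thus $M$ is continuous and strictly increasing on $[0,\infty)$.

For finite $k\geq1$ we put
$$\gamma_k=1/M(k),\qquad g_k(\epsilon)=\epsilon+(1-\epsilon)\gamma_k.$$
Solving (1) on successive unit intervals gives the values listed in the introduction. Wald's identity gives $2k<M(k)<2k+2$.

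For a finite $T\subseteq[0,1]$, let $\lfloor z\rfloor_T$ be the largest element of $T\cup\{0\}$ that is at most $z$. For a finite measure $\pi$ on $[0,1]$, let
$$\mathrm{loss}(\pi,T)=\int\big(z-\lfloor z\rfloor_T\big)\,d\pi(z).$$

After reversing time, the next lemma is the solution of Diamond's inspection game with linear loss [5]. We include a proof in the form that we need.

**Lemma 2.**

1. *For every finite measure $\pi$ on $[0,1]$ there is $T\subseteq(0,1]$ with $|T|=k$ and $\mathrm{loss}(\pi,T)\le\gamma_k\,\pi([0,1])$.*
2. *There is a probability measure $\pi$ on $[0,1]$ such that $\mathrm{loss}(\pi,T)\ge\gamma_k$ whenever $|T|\le k$.*

**Proof.** Write $\gamma=\gamma_k$. For $u\in(0,1)$, let $T_u=\{\gamma M(u+i)\mid 0\le i<k\}$.

[1] Every $z\in[\gamma,1]$ equals $\gamma M(x)$ for some $x\in[0,k]$. Then $\lfloor z\rfloor_{T_u}=\gamma M(x')$, where $x'$ is the unique point of $u+\mathbb Z$ in $(x-1,x]$. This includes the case $x'<0$. If $u$ is uniform, then $x'$ is uniform on that interval, so (1) gives
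$$\int_0^1\big(z-\lfloor z\rfloor_{T_u}\big)\,du=\gamma\qquad(\gamma\le z\le1).\tag{2}$$
For $z<\gamma$ the integrand is smaller than $\gamma$. Integrating against $\pi$ shows that some $T_u$ is suitable.

[2] Draw $y'$ from the probability measure $\gamma\,\omega|_{[0,k]}$, and put $\xi=k-y'$. Let $\pi$ be the law of $\gamma M(\xi)$, which is supported in $[\gamma,1]$.

Adding thresholds, or raising to $\gamma$ those below it, does not increase the loss. So we may assume $T=\{\gamma M(x_1),\dots,\gamma M(x_k)\}$ with all $x_i\in[0,k]$. Let $J(x,\xi)=M(x)-M(\xi-1)$ if $\xi-1<x\le\xi$, and $J(x,\xi)=0$ otherwise. Then
$$\gamma^{-1}\lfloor\gamma M(\xi)\rfloor_T\ \le\ M(\xi-1)+\sum_{i=1}^kJ(x_i,\xi).\tag{3}$$
Indeed, the left side is $0$ or is $M(x_i)$ for some $x_i\le\xi$, and such an $x_i$ satisfies $M(x_i)\le M(\xi-1)+J(x_i,\xi)$. For $T=T_u$, the description of the rounding in part 1 shows that (3) is an equality.

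We claim that $\mathbb E\,J(x,\xi)$ does not depend on $x\in[0,k]$. By definition it equals $\gamma\,(\omega\otimes\omega)(Z_x)$, where
$$Z_x=\{(y,y')\mid y\le x,\ y'\le k-x,\ y+y'>k-1\}.$$
The strip $Z=\{k-1<y+y'\le k\}$ is the disjoint union of $Z_x$, $Z\cap\{y>x\}$ and $Z\cap\{y'>k-x\}$. The last two sets have measures
$$\int_x^k\rho(y)\rho(k-y)\,dy\qquad\text{and}\qquad\int_{k-x}^k\rho(y')\rho(k-y')\,dy'=\int_0^x\rho(y)\rho(k-y)\,dy.$$
Their sum does not depend on $x$, which proves the claim.

Taking expectations in (3), we get $\mathrm{loss}(\pi,T)\ge\mathrm{loss}(\pi,T_u)$ for every $u$. By (2), the average of the right side over $u$ is $\gamma$. $\square$

### 4.3 The gap between $d_k$ and $d_\infty$

**Theorem 1.** *Let $k$ be finite. Every width $k$ $\epsilon$-simulation is a width $\infty$ $g_k(\epsilon)$-simulation. Consequently*
$$h_k\le h_\infty\le g_k(h_k)\qquad\text{and}\qquad d_k\le d_\infty\le g_k(d_k).$$

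**Proof.** It suffices to show that $v_k(\Gamma)\le\epsilon$ implies $v_\infty(\Gamma)\le g_k(\epsilon)$. Fix $f:X\to[0,1]$. Let $\pi$ be the finitely supported measure on $(0,1]$ defined by
$$\pi([\theta,1])=\max\big(0,\ \mu(\{f\ge\theta\})-\epsilon\big)\qquad(0<\theta\le1).$$
Its mass is at most $1-\epsilon$. Integrating over $\theta$ gives $\int z\,d\pi\ge\mu(f)-\epsilon$.

Take $T=\{\theta_1<\dots<\theta_k\}$ from Lemma 2(1), and put $\theta_0=0$. The hypothesis, applied to the sets $\{f\ge\theta_i\}$, gives $\nu\in\operatorname{conv}N$ with $\nu(\{Rf\ge\theta_i\})\ge\pi([\theta_i,1])$ for all $i$. Therefore
$$\nu(Rf)\ \ge\ \sum_{i=1}^k(\theta_i-\theta_{i-1})\,\pi([\theta_i,1])\ =\ \int\lfloor z\rfloor_T\,d\pi\ \ge\ \mu(f)-\epsilon-(1-\epsilon)\gamma_k.$$
Some member of $N$ gives $Rf$ at least this value, and we conclude by Lemma 1. $\square$

The proof does not change the relation $R$, which is why the loss does not accumulate with depth.

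When $R$ is an equivalence, the $k$ sets can be the binary digits of a valuation instead of its level sets. This gives a much better bound.

**Theorem 2.** *If $k$ is finite and $d_k(s,t)=0$, then $d_\infty(s,t)\le 1/(2^{k+1}-2)$.*

**Proof.** Let $R$ be the equivalence $\sim^k_0$, and let $K=2^k-1$. Let $\Gamma=(S,S,R,\mu,N)$ satisfy $v_k(\Gamma)=0$. It suffices to show $v_\infty(\Gamma)\le1/(2K)$.

Since $f\le Rf=R(Rf)$, in Lemma 1 we need only consider functions with $Rf=f$. These are constant on classes. For $u\in[0,1)$, let $f_u=\lfloor Kf+u\rfloor$, with the usual integer part. It takes values in $\{0,\dots,K\}$, so $f_u=\sum_{i=1}^k2^{i-1}\mathbf 1_{E_i}$ for sets $E_i$ with $R(E_i)=E_i$.

Hence some $\nu\in\operatorname{conv}N$ has $\nu(f_u)\ge\mu(f_u)$. As $f_u\le Kf+u$, this gives
$$\mu(f_u)\le K\max_{\nu\in N}\nu(f)+u.$$
We integrate over $u$, use $\int_0^1f_u\,du=Kf$, and divide by $K$. $\square$

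**Remark 1.** Combined transitions cannot be dispensed with. Take $n$ states, each enabling its own action. For every $k$-tuple of subsets, Carathéodory's theorem gives a distribution on at most $k+1$ of these states that agrees with the uniform distribution on the $k$ subsets.

Let $t$ have $a$-transitions to all these distributions. Let $s$ have the same transitions, and one more to the uniform distribution. Then $s$ and $t$ match at width $k$ with no error and without combining. Yet their distance in the sense of [14], where answers are not combined, is at least $1-(k+1)/n$.

### 4.4 Comparison to other work

The terms *a priori* and *a posteriori* come from de Alfaro, Majumdar, Raman and Stoelinga [1]. In their setting the object announced in advance is a real valuation, and the two metrics coincide on Markov decision processes by the minimax theorem. Lemma 1 is the same argument. The gap studied here arises because [14] announces a *set*.

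For $\epsilon=0$, equivalences that treat one set of states at a time were studied by Bernardo, De Nicola and Loreti [2], and by Song, Zhang, Godskesen and Nielson [12]. In [2] the bisimilarities of Segala and Lynch are recovered from them as coarsest congruences. Theorem 3 below is a quantitative counterpart of that result.

For models without non determinism, Spork et al. [13] compare several approximate bisimulations, and Desharnais and Sokolova [4] describe the $\epsilon$-bisimulation distance through the Lévy–Prokhorov lifting. On such models all widths coincide.

Forster et al. [6] treat threshold-based distances coalgebraically. Their modality $\sup_{\mu\in V}\mu(A)$ for a convex set $V$ of distributions expresses the a priori condition. They study characteristic logics and distinguishing formulas, whereas we study the relation to $d_\infty$ and approximability.

In Section 5.3 we turn gap examples for a relaxation into hardness results. This is the pattern of Raghavendra [10] and of Kumar, Manokaran, Tulsiani and Vishnoi [8], whose reductions start from Unique Games. Ours starts from an NP-hardness theorem of Guruswami and Lee [7].

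### 4.5 The metrics $d_k$ and parallel composition

The composition $\mathcal S\|\mathcal C$ has pairs of states as its states. It synchronises on common actions, taking the product of the two sub-distributions, and interleaves the other actions. This is the operator of [14] when all labels are inputs.

**Theorem 3.** *For all $k$ and all states $s,t$ of $\mathcal S$,*
$$\sup_{\mathcal C,\,c}\ d_k\big((s,c),(t,c)\big)=d_\infty(s,t),$$
*where $\mathcal C$ ranges over finite PAs, possibly with new actions, and $c$ over their states. The same holds for $h_k$ and $h_\infty$.*

**Proof.** We treat $d_k$; for $h_k$, omit symmetry.

[$\le$] Let $R$ be a width $\infty$ $\epsilon$-bisimulation, and let $R'=\{((x,c),(y,c))\mid xRy\}$. Suppose $xRy$. A transition of $(x,c)$ has the form $\mu\otimes\lambda$, where $x\xrightarrow a\mu$, or $\mu=\delta_x$ if $\mathcal C$ moves alone. Answer it by $\nu\otimes\lambda$, where $\nu$ is the combined answer of $y$, or $\delta_y$, respectively.

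For any set $E$, apply $\mu(E^{c'})\le\nu(R(E^{c'}))+\epsilon$ to each section $E^{c'}$ of $E$, and sum with weights $\lambda(c')$. This shows that $R'$ is a width $\infty$ $\epsilon$-bisimulation.

[$\ge$] Let $\mathcal C$ have states $0,\dots,q-1$. For each $a\in Act$, every state has an $a$-transition to the uniform distribution $\lambda$. State $j$ also has a loop with a new action $b_j$.

Let $Q$ be a width $1$ $\epsilon$-bisimulation on $\mathcal S\|\mathcal C$. The new actions force related states to have the same second component. Put $xRy$ if $(x,j)\,Q\,(y,j)$ for some $j$. This relation is symmetric.

Given $xRy$, $x\xrightarrow a\mu$ and $f:S\to[0,1]$, let $E=\{(z,j)\mid j<qf(z)\}$. Then $Q(E)\subseteq\{(z,j)\mid j<q\,Rf(z)\}$. So for some $y\xrightarrow a\nu$,
$$\mu(f)\le(\mu\otimes\lambda)(E)\le(\nu\otimes\lambda)(Q(E))+\epsilon\le\nu(Rf)+1/q+\epsilon.$$
By Lemma 1, $d_\infty(s,t)\le d_1((s,0),(t,0))+1/q$. Since $d_1\le d_k$, it remains to let $q$ grow. $\square$

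Hence every non-expansive distance above $d_k$ is above $d_\infty$.

## 5 Extremal Examples and Hardness

### 5.1 Extremal lifting problems

**Lemma 3.** *Let $k$ be finite and $\eta>0$. There are lifting problems $\Gamma$ with rational data, $X=Y$ and $v_k(\Gamma)=0$, of each of the following kinds:*

1. *$R$ is a total order and $v_\infty(\Gamma)\ge\gamma_k-\eta$;*
2. *$R$ is equality and $v_\infty(\Gamma)\ge\gamma_{2^k-1}-\eta$.*

**Proof.** Let $K=k$ in the first case and $K=2^k-1$ in the second. Let $X=\{0,1/n,\dots,1\}$. Take the measure of Lemma 2(2) for $K$ thresholds, and round it down to $X$. For $T\subseteq X$ this lowers the loss by at most $1/n$. Taking $n$ large and perturbing the weights, we obtain a rational distribution $\mu$ on $X$ with $\mathrm{loss}(\mu,T)\ge\gamma_K-\eta$ for all $T\subseteq X$ with $|T|\le K$.

Let $N$ consist of the images of $\mu$ under all maps $\psi:X\to X$ that satisfy $\psi(x)\le x$ and take at most $K$ non-zero values. Let $R$ be $\le$ or $=$, according to the case.

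The function $f(x)=x$ satisfies $Rf=f$. Also $\psi(x)\le\lfloor x\rfloor_T$, where $T$ is the set of non-zero values of $\psi$. So Lemma 1 gives $v_\infty(\Gamma)\ge\gamma_K-\eta$.

To prove $v_k(\Gamma)=0$, it suffices to find, for given $E_1,\dots,E_k$, an admissible $\psi$ with $\psi(E_i)\subseteq R(E_i)$ for all $i$.

- In the first case, take $\psi=\lfloor\cdot\rfloor_T$, where $T$ consists of the minima of the non-empty $E_i$.
- In the second case, send the points outside $\bigcup_iE_i$ to $0$. Send every other point to the least point that belongs to exactly the same sets $E_i$. $\square$

To obtain a prescribed error $\epsilon$, we form a problem $\Gamma^\epsilon$ as follows. Add a point $*$ to $X$ and to $Y$, and add $(*,*)$ to $R$. Replace $\mu$ by $(1-\epsilon)\mu+\epsilon\delta_*$, and each $\nu\in N$ by $(1-\epsilon)\nu$. In Def. 3 it is best to put $*$ in every set. So for every width $\ell$,
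$$v_\ell(\Gamma^\epsilon)=\epsilon+(1-\epsilon)\,v_\ell(\Gamma).\tag{4}$$

### 5.2 From lifting problems to PAs

For simulation, any relation $R$ can be encoded by enabled actions. For bisimulation the triangle inequality is an obstacle. If $xRy'$, $x'Ry'$ and $x'Ry$, and related points are within $\epsilon$, then $x$ and $y$ are within $3\epsilon$ even if they are unrelated. The second part of the next lemma gets around this by nesting about $1/(2\epsilon)$ copies of the problem.

**Lemma 4.** *Let $\Gamma$ be a lifting problem.*

1. *There is a PA with states $s,t$ such that $h_k(s,t)=v_k(\Gamma)$ for all $k\le\infty$. If $X=Y$ and $R$ is equality, then also $d_k(s,t)=v_k(\Gamma)$.*
2. *For every $\epsilon>0$ there is a PA with states $s,t$ such that, for all $k\le\infty$,*
$$v_k(\Gamma)\le h_k(s,t)\le d_k(s,t)\le\max(v_k(\Gamma),\epsilon).$$

*For rational data and fixed $\epsilon$, both constructions take polynomial time.*

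**Proof.** Write $v_k=v_k(\Gamma)$, and let $\mathbf 0$ be a state without transitions.

[1] Take states $\bar x$ for $x\in X$ and $\hat y$ for $y\in Y$. Let $\bar x\xrightarrow{b_x}\delta_{\mathbf 0}$, and let $\hat y\xrightarrow{b_x}\delta_{\mathbf 0}$ whenever $xRy$. Give $t$ an $a$-transition to the copy $\hat\nu$ of each $\nu\in N$. Give $s$ the same transitions, and one more to the copy $\bar\mu$ of $\mu$.

For $\alpha<1$ we have $\bar x\prec^k_\alpha\hat y$ iff $xRy$. Each $\hat\nu$ answers itself, so $s\prec^k_\alpha t$ iff $v_k\le\alpha$. If $R$ is equality, then $\bar x\sim^k_\alpha\hat x$, and $(t,s)$ is matched by the identity. So $v_k\le\alpha$ also gives $s\sim^k_\alpha t$.

[2] Call states $z_0,\dots,z_m$ a *chain of length $m$* if, for all $k\le\infty$,
$$d_k(z_i,z_{i+1})\le\max(v_k,\epsilon)\quad(0\le i<m),\qquad h_k(z_0,z_m)\ge v_k.$$
We need a chain of length $1$. For odd $m\ge1/\epsilon$, the states $z_i\xrightarrow a(1-i/m)\delta_{\mathbf 0}$ form a chain of length $m$. So it suffices to turn a chain $z_0,\dots,z_{m+2}$, with $m\ge1$, into a chain $z'_0,\dots,z'_m$.

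Take an action $b_p$ for each pair $p=(p_1,p_2)\in(X\times Y)\setminus R$. Add states $x^i$, for $x\in X$ and $0\le i<m$, and states $\hat y$, for $y\in Y$. Each of them has exactly one $b_p$-transition for each $p$, and no other transition. These transitions are Dirac, with the following targets:
$$x^i\xrightarrow{b_p}\begin{cases}z_i&\text{if }x=p_1,\\ z_{i+2}&\text{otherwise,}\end{cases}\qquad\qquad \hat y\xrightarrow{b_p}\begin{cases}z_{m+2}&\text{if }y=p_2,\\ z_m&\text{otherwise.}\end{cases}$$
Let $\mu^i$ be the copy of $\mu$ on the states $x^i$. Add states $z'_0,\dots,z'_m$, each with $a$-transitions to all $\hat\nu$ for $\nu\in N$. For $i<m$, add also $z'_i\xrightarrow a\mu^i$. No new state is reachable from an old one, so the old distances are unchanged.

*Consecutive states are close.* Fix $k$, and let $\alpha=\max(v_k,\epsilon)$. We may assume $\alpha<1$, and we write $\sim$ for $\sim^k_\alpha$.

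We have $x^i\sim x^{i+1}$, since their $b_p$-successors are always consecutive in the old chain. Hence $\mu^i$ and $\mu^{i+1}$ answer each other, and $z'_i\sim z'_{i+1}$ for $i<m-1$.

The $b_p$-successor of $x^{m-1}$ is $z_{m-1}$ or $z_{m+1}$, and that of $\hat y$ is $z_m$ or $z_{m+2}$. They are consecutive unless $p=(x,y)$. So $xRy$ implies $x^{m-1}\sim\hat y$. Since $v_k\le\alpha$, the state $z'_m$ can answer $\mu^{m-1}$. All other transitions are shared, so $z'_{m-1}\sim z'_m$.

*The ends are far apart.* Suppose that $z'_0\prec^k_\alpha z'_m$ with $\alpha<v_k$. If $p=(x,y)\notin R$ and $x^0\prec^k_\alpha\hat y$, then the $b_p$-transitions force $z_0\prec^k_\alpha z_{m+2}$, because $\alpha<1$. The old chain excludes this. Thus $x^0\prec^k_\alpha\hat y$ implies $xRy$. The answers of $z'_m$ to $\mu^0$ then show that $v_k\le\alpha$, a contradiction.

There are $O(1/\epsilon)$ shortening steps, and each adds a part of size polynomial in $|\Gamma|$ and $1/\epsilon$. $\square$

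**Theorem 4.** *Let $k$ be finite and $\epsilon\in[0,1)$. Over all finite PAs and their states $s,t$:*

1. $\sup\{h_\infty(s,t)\mid h_k(s,t)=\epsilon\}=g_k(\epsilon)$.
2. $\sup\{d_\infty(s,t)\mid d_k(s,t)=\epsilon\}=g_k(\epsilon)$, *provided that $\epsilon>0$ or $k=1$.*
3. $\dfrac1{2^{k+1}}<\gamma_{2^k-1}\le\sup\{d_\infty(s,t)\mid d_k(s,t)=0\}\le\dfrac1{2^{k+1}-2}$.

**Proof.** The upper bounds are Theorems 1 and 2.

Let $\Gamma$ be given by Lemma 3(1). By (4), $v_k(\Gamma^\epsilon)=\epsilon$ and $v_\infty(\Gamma^\epsilon)\ge g_k(\epsilon)-\eta$. Lemma 4(1) gives item 1, and Lemma 4(2) gives item 2 for $\epsilon>0$.

Lemma 3(2) and Lemma 4(1) give the lower bound $\gamma_{2^k-1}$ in item 3. For $k=1$ this is also the remaining case of item 2. The strict inequality follows from $M(K)<2K+2$. $\square$

For $k\ge2$ we have $M(k)<2k+2\le2^{k+1}-2$. So the worst value of $d_\infty$, as a function of $d_k$, is discontinuous at $0$.

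Theorems 3 and 4 also show that the a priori distance is expansive. Parallel composition can raise it from $\epsilon$ to values arbitrarily close to $\epsilon+(1-\epsilon)/e$, and no further.

### 5.3 Approximability of $d_k$

By Theorem 1 and Proposition 3, the test "$d_\infty(s,t)\le g_k(\epsilon)$" runs in polynomial time. It accepts when $d_k(s,t)\le\epsilon$ and rejects when $d_k(s,t)>g_k(\epsilon)$. To show that this cannot be improved, we use the following result.

**Theorem 5 (Guruswami and Lee [7]).** *For all integers $q,r\ge2$ and all $\sigma>0$, it is NP-hard to distinguish the following cases for a $qr$-uniform hypergraph $H$ with vertex set $V$:*

- ***Yes:*** *there is a $q$-colouring of $V$ in which every colour occurs at least $r-1$ times in every edge.*
- ***No:*** *every set of at least $\sigma|V|$ vertices contains an edge.*

The idea is to replace the context of Theorem 3 by such a hypergraph. In the Yes case the colouring allows a single set to encode a valuation. In the No case the hypergraph gives almost no advantage, even with $k$ sets.

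**Lemma 5.** *Fix a finite $k$, a number $\eta>0$, and a rational lifting problem $\Gamma$ with $X=Y$, $R$ reflexive and $v_k(\Gamma)=0$. For suitable $q,r,\sigma$, there is a polynomial time map $H\mapsto\Gamma_H$ such that:*

- *in the Yes case, $v_1(\Gamma_H)\ge v_\infty(\Gamma)-\eta$;*
- *in the No case, $v_k(\Gamma_H)=0$.*

*If $R$ is equality, so is the relation of $\Gamma_H$.*

**Proof.** Take $q=r\ge\max(2,4/\eta)$ and $\sigma=1/(kq\,2^{k|X|})$. We may assume that $H$ has an edge. Write $\lambda_W$ for the uniform distribution on $W\subseteq V$. We first define a problem $\Gamma'$ on $X\times V$ by
$$R'=\{((x,v),(y,v))\mid xRy\},\qquad\mu'=\mu\otimes\lambda_V,\qquad N'=\{\nu\otimes\lambda_A\mid\nu\in N,\ A\text{ an edge}\}.$$

[Yes] Let $c:V\to\{0,\dots,q-1\}$ be the colouring, and let $c_j=(c+j)\bmod q$. In an edge, any $i$ colours together occupy at most $q^2-(q-i)(q-1)\le(i+1)q$ of the $q^2$ vertices.

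Let $f$ attain the maximum in Lemma 1 for $\Gamma$, and put
$$E_j=\{(x,v)\mid c_j(v)<qf(x)\}.$$
Then $R'(E_j)=\{(y,v)\mid c_j(v)<q\,Rf(y)\}$. For $z\in[0,1]$, exactly $\lceil qz\rceil$ colours are smaller than $qz$. Hence, for all $j$, $\nu$ and $A$,
$$(\nu\otimes\lambda_A)(R'(E_j))\le\nu(Rf)+2/q.$$
The average of $\mu'(E_j)$ over $j=0,\dots,q-1$ is at least $\mu(f)$. Choosing the best $j$ gives $v_1(\Gamma')\ge v_\infty(\Gamma)-2/q$.

[No] Let $E_1,\dots,E_k\subseteq X\times V$. The *type* of a vertex $v$ is the tuple of sections $(\{x\mid(x,v)\in E_i\})_{i\le k}$. There are at most $2^{k|X|}$ types. Let $W_\tau$ be the set of vertices of type $\tau=(\tau_1,\dots,\tau_k)$.

Since $v_k(\Gamma)=0$, there is $\nu_\tau\in\operatorname{conv}N$ with $\nu_\tau(R(\tau_i))\ge\mu(\tau_i)$ for all $i$. Call $\tau$ *large* if $\lambda_V(W_\tau)\ge\sigma$. For large $\tau$, choose an edge $A_\tau\subseteq W_\tau$. For the other types, let $A_\tau$ be any edge. Then
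$$\nu'=\sum_\tau\lambda_V(W_\tau)\ \nu_\tau\otimes\lambda_{A_\tau}$$
belongs to $\operatorname{conv}N'$, and for every $i$,
$$\nu'(R'(E_i))\ \ge\sum_{\tau\text{ large}}\lambda_V(W_\tau)\,\mu(\tau_i)\ \ge\ \mu'(E_i)-2^{k|X|}\sigma.$$
Thus $v_k(\Gamma')\le1/(kq)$.

It remains to remove this last error. Let $\Gamma_H$ have the relation $R'$, the sub-distribution $(1-1/q)\mu'$, and the answers
$$(1-1/q)\,\nu'+(1/q)\,\delta_z\qquad(\nu'\in N',\ z\in X\times V).$$
In the Yes case, $v_1(\Gamma_H)\ge v_1(\Gamma')-2/q\ge v_\infty(\Gamma)-\eta$.

In the No case, given $E_1,\dots,E_k$, take $\nu'$ as above. Pick $z_i\in E_i$, or any $z_i$ if $E_i$ is empty. Answer with $(1-1/q)\nu'+\frac1{kq}\sum_i\delta_{z_i}$. Since $R'$ is reflexive, the second term gives mass at least $1/(kq)$ to $R'(E_i)$ for each non-empty $E_i$. This covers the error, so $v_k(\Gamma_H)=0$. $\square$

**Theorem 6.** *Fix a finite $k$, a rational $\epsilon\in[0,1)$ and $0<\eta<g_k(\epsilon)-\epsilon$. Given a PA and states $s,t$, it is NP-hard to distinguish*
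$$h_1(s,t)\ge g_k(\epsilon)-\eta\qquad\text{from}\qquad h_k(s,t)\le\epsilon.$$
*The same holds for $d_1$ and $d_k$, provided that $\epsilon>0$ or $k=1$.*

**Proof.** Apply Lemma 3(1) and then Lemma 5, each with accuracy $\eta/2$. By (4), the problem $(\Gamma_H)^\epsilon$ has $v_1\ge g_k(\epsilon)-\eta$ in the Yes case, and $v_k=\epsilon$ in the No case. Lemma 4(1) gives the statement for $h$. Lemma 4(2) gives it for $d$ when $\epsilon>0$.

For $d$ with $k=1$ and $\epsilon=0$, start from Lemma 3(2) instead. The relation of $\Gamma_H$ is then equality, so Lemma 4(1) applies. $\square$

**Corollary 1.** *Fix a finite $k$. In polynomial time one can compute:*

1. *a number within $\gamma_k/2$ of $d_k(s,t)$;*
2. *a number between $(1-\gamma_k)(1-d_k(s,t))$ and $1-d_k(s,t)$.*

*Unless $\mathrm P=\mathrm{NP}$, neither constant can be improved. The same holds for $h_k$.*

**Proof.** By Theorem 1, the numbers $d_\infty(s,t)-\gamma_k/2$ and $1-d_\infty(s,t)$ have the required properties. They are computable by Proposition 3.

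We have $d_1\le d_k$ and $1-g_k(\epsilon)=(1-\gamma_k)(1-\epsilon)$. So a better constant in either item would separate the two cases of Theorem 6, for sufficiently small positive $\epsilon$ and $\eta$. The argument for $h_k$ is the same. $\square$

**Remark 2.** Our reduction sends Yes instances to pairs that are *not* a priori similar. Non-similarity also has short certificates: list the pairs removed during refinement, each with a transition and a set that justify its removal. So a priori similarity is coNP-complete, and the NP-completeness stated in [14, Th. 4] should be read as concerning its complement.

## 6 Conclusion

On finite PAs with combined answers, announcing $k$ sets in advance hides at most a fraction $1/M(k)$ of the remaining margin $1-\epsilon$. The same constant governs the expansion of $d_k$ under parallel composition and, unless $\mathrm P=\mathrm{NP}$, its best polynomial time approximation. For the a priori distance of [14] the constant is $1/e$.

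For bisimulation with $\epsilon=0$ and $k\ge2$, we have determined the worst gap only asymptotically. Its exact value lies between $1/M(2^k-1)$ and $1/(2^{k+1}-2)$. Our extremal automata for small positive $\epsilon$ have depth of order $1/\epsilon$, and we do not know whether this much depth is necessary.

## References

[1] L. de Alfaro, R. Majumdar, V. Raman & M. Stoelinga (2007): *Game Relations and Metrics*. In: LICS'07, pp. 99–108.

[2] M. Bernardo, R. De Nicola & M. Loreti (2015): *Revisiting Bisimilarity and its Modal Logic for Nondeterministic and Probabilistic Processes*. Acta Informatica 52.

[3] J. Desharnais, F. Laviolette & M. Tracol (2008): *Approximate Analysis of Probabilistic Processes: Logic, Simulation and Games*. In: QEST'08, pp. 264–273.

[4] J. Desharnais & A. Sokolova (2025): *ε-Distance via Lévy-Prokhorov Lifting*. arXiv:2507.10732.

[5] H. Diamond (1982): *Minimax Policies for Unobservable Inspections*. Mathematics of Operations Research 7(1), doi:10.1287/moor.7.1.139.

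[6] J. Forster, L. Schröder, P. Wild, B. König & P. Nora (2026): *Computing Distinguishing Formulae for Threshold-Based Behavioural Distances*. arXiv:2602.12084.

[7] V. Guruswami & E. Lee (2018): *Strong Inapproximability Results on Balanced Rainbow-Colorable Hypergraphs*. Combinatorica 38. Also ECCC TR14-043.

[8] A. Kumar, R. Manokaran, M. Tulsiani & N. K. Vishnoi (2011): *On LP-Based Approximability for Strict CSPs*. In: SODA'11.

[9] K. G. Larsen & A. Skou (1991): *Bisimulation through Probabilistic Testing*. Information and Computation 94, pp. 1–28.

[10] P. Raghavendra (2008): *Optimal Algorithms and Inapproximability Results for Every CSP?* In: STOC'08.

[11] R. Segala & N. Lynch (1994): *Probabilistic Simulations for Probabilistic Processes*. In: CONCUR'94, LNCS 836, pp. 481–496.

[12] L. Song, L. Zhang, J. C. Godskesen & F. Nielson (2013): *Bisimulations Meet PCTL Equivalences for Probabilistic Automata*. Logical Methods in Computer Science 9(2). arXiv:1106.2181.

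[13] T. Spork, C. Baier, J.-P. Katoen, J. Piribauer & T. Quatmann (2024): *A Spectrum of Approximate Probabilistic Bisimulations*. In: CONCUR'24. arXiv:2407.07584.

[14] M. Tracol, J. Desharnais & A. Zhioua (2011): *Computing Distances between Probabilistic Automata*. In: QAPL 2011. arXiv:1107.1206.
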